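# A Sharp Sample Size Condition for the Skewed Robbins-Monro-Joseph Procedure at Extreme Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** The skewed Robbins-Monro-Joseph procedure was designed for extreme quantiles, but its consistency theorem holds the target probability $p$ fixed. We let $p$ depend arbitrarily on the sample size $n$. For a fixed prior variance and skewness coefficient, and under two regularity conditions on the response curve, the procedure is consistent for every initial error if and only if $\log(1+nI)/(1+h)\to\infty$. Here $h$ and $I$ are the logit slope and Fisher information that it assumes at the target. If the assumed slope is asymptotically less than twice the true one, the same condition is equivalent to an explicit normal limit law. For a normal response curve with correctly specified slope, we find the exact critical constants and show that no sequence of skewness coefficients weakens the condition. A different choice of prior variance and starting level does weaken it: as $p\to0$, under an integrability condition, $np\to\infty$ suffices for an error $o_p(1/h)$. No design achieves this accuracy for all such curves with fewer trials.

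**Key words and phrases:** Asymptotic normality, Binary response, Extreme quantile, Sensitivity testing, Stochastic approximation.

## 1. Introduction

The safety of a drug or an explosive is often expressed through a stimulus level at which a response is very rare or almost certain. In a sensitivity experiment, a trial at level $x$ gives a success ($y=1$) with probability $F(x)$, and the goal is to find the level $\theta$ with $F(\theta)=p$. The procedure of Robbins and Monro (1951) has long been known to do poorly when $p$ is far from $0.5$ (Wetherill, 1963). Joseph (2004) adapted it to binary data, and his version remains of practical interest (Christensen and Novik, 2026). Wu and Tian (2014) found that it too can stall at extreme $p$. Wang, Tian and Wu (2015) therefore introduced a skewed version. Their main theorem states that, for fixed $p$, its error tends to zero in probability.

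A theorem for fixed $p$ cannot say how extreme a quantile is within reach of $n$ trials. The classical limit theory (Chung, 1954; Sacks, 1958; Fabian, 1968) also keeps the target fixed. So does more recent work on recursive quantile estimation (Costa and Gadat, 2021; Chen, Keilbar and Wu, 2023) and root finding (Yu, Banerjee and Ritov, 2025). Small $p$ is treated, with other algorithms, by Broniatowski and Miranda (2020) for parametric tails and by Gretta and Price (2023) for a finite set of levels. With fully observed data, the sample quantile is asymptotically normal under von Mises conditions once $np\to\infty$ (Falk, 1989). To our knowledge, no corresponding condition is known for the Joseph procedure or its skewed version.

We replace the theorem of Wang, Tian and Wu by a necessary and sufficient condition that covers every sequence $p=p_n$, and we add the limit law (Theorem 3.1). The prior variance and skewness coefficient are held fixed, and our two regularity conditions are automatic in their setting. For tails of normal type we locate two critical sample sizes, one for consistency and a larger one for asymptotic normality (Theorem 3.2). In the correctly specified normal model, letting the skewness vary with $n$ does not relax the condition (Theorem 3.3). A retuning of the same recursion attains the unimprovable condition $np\to\infty$, subject to an integrability condition on $F$ (Theorem 3.4).

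Section 2 reviews the procedures. Section 3 develops the new results, and Section 4 compares their consequences for five response curves. Section 5 contains some closing remarks.

## 2. The Robbins-Monro-Joseph procedure and its skewed version

All three procedures have the form

$$x_{k+1}=x_k-a_k(y_k-b_k),\tag{2.1}$$

where, given the past, $y_k$ is Bernoulli with mean $F(x_k)$. Put $q=1-p$ and $z_k=x_k-\theta$. Robbins and Monro took $b_k=p$. Among the gains $a_k=c/k$, the best is $c=1/F'(\theta)$, which gives the asymptotic variance $pq/\{nF'(\theta)^2\}$ (Chung, 1954; Sacks, 1958).

Joseph (2004) gave $\theta$ a prior with mean $\xi$ and variance $\tau_1^2$. He chose $a_k$ and $b_k$ by treating $z_k$ as normal with variance $\tau_k^2$ and replacing $F(\theta+z)$ by $\Phi(\gamma z-u)$, where $u=-\Phi^{-1}(p)$ and $\gamma>0$. Wang, Tian and Wu (2015) did the same under a quadratic loss that weights negative errors $\lambda$ times as heavily as positive ones. Their optimal mean for $z_k$ is $\kappa\tau_k$, where $\kappa$ is the unique root of

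$$\kappa\{1+(\lambda-1)\Phi(-\kappa)\}=(\lambda-1)\phi(\kappa).$$

Let $R(w)=\phi(w)/\{\Phi(w)\Phi(-w)\}$ and

$$t_k=\gamma\tau_k,\quad \omega_k=(1+t_k^2)^{1/2},\quad w_k=(u-\kappa t_k)/\omega_k,\quad m_k=\Phi(-w_k).\tag{2.2}$$

Their procedure is (2.1) with $x_1=\xi+\kappa\tau_1$ and

$$a_k=\frac{\gamma\tau_k^2R(w_k)}{\omega_k},\quad \tau_{k+1}^2=\tau_k^2-a_k^2m_k(1-m_k),\quad b_k=m_k-\frac{\kappa(\tau_k-\tau_{k+1})}{a_k}.\tag{2.3}$$

Joseph's procedure is the case $\lambda=1$, $\kappa=0$. We take (2.2)-(2.3) as the definition and do not assume that the approximations behind it are accurate. With the *initial error* $d=\xi-\theta$, we have

$$z_k=d+\kappa\tau_k+\sum_{i<k}a_i(m_i-y_i).\tag{2.4}$$

When $p$ is small, a failure raises the level very little, while a success can lower it greatly. Wu and Tian (2014) observed the slow movement numerically. For the original Robbins-Monro procedure, Toulis, Horel and Airoldi (2021) showed that an early overshoot can leave the iteration stuck for a very long time. These are the closest precedents for the two effects quantified below.

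## 3. The new results

Consider a sequence of experiments, the $n$th of which reports $x_n$. The quantities $p$, $\gamma$, $\theta$ and the nondecreasing function $F$, with $F(\theta)=p$, may all depend on $n$. Define

$$h=\gamma R(u),\qquad I=pqh^2,\qquad g(v)=\frac{F(\theta+v/h)-p}{pq}.$$

Wang, Tian and Wu use $\gamma=F'(\theta)/\phi(u)$. With that choice, $h$ is the slope of $\operatorname{logit}F$ at $\theta$ and $I=F'(\theta)^2/(pq)$. Our regularity conditions are the following.

**(C1)** There is $\rho\in(0,\infty)$ such that $g(v_n)/v_n\to\rho$ whenever $0\ne v_n\to0$.

**(C2)** For each fixed $z>0$, both $\log\{F(\theta+z)/p\}$ and $\log[\{1-F(\theta-z)\}/q]$ are $O(1+h)$.

Thus $\rho$ is the ratio of the true slope to the assumed slope. If $p$, $\gamma$ and $F$ are fixed, (C1) says only that $F'(\theta)>0$, and (C2) always holds.

Replacing $(x,y,p,\lambda)$ by $(-x,1-y,q,1/\lambda)$ preserves the procedure and both conditions, and reverses the sign of $\kappa$. By splitting into subsequences, we may therefore assume $p\le1/2$ throughout.

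We write $c,C$ for positive constants that do not depend on $n$ or $k$, and $\asymp$ for equality up to such constants. In the next two propositions they depend only on $\lambda$.

The function $R$ is the derivative of $\operatorname{logit}\Phi$, and it is the sum of the normal hazard rates at $w$ and $-w$. The product of these rates is $J(w)=\phi(w)R(w)$. The normal hazard rate has derivative in $(0,1)$ (Sampford, 1953), and is consequently log-concave. Hence $|R'|\le1$, and $J$ decreases in $|w|$ from $J(0)=2/\pi$. Also $R(w)\asymp1+|w|$, and $R(w)\sim w$ as $w\to\infty$. Put

$$s_k=h\tau_k,\qquad r_k=\frac{ut_k}{\omega_k},\qquad \delta_k=1-\frac{\tau_{k+1}^2}{\tau_k^2}=\frac{t_k^2J(w_k)}{\omega_k^2}\le\frac2\pi .$$

The first proposition bounds the steps and the total distance that failures can move the iteration.

**Proposition 3.1.** For all $k$,

$$m_k\ge cp\,e^{r_k^2/4},\qquad a_k\le C(\tau_k+r_k^2/h),\tag{3.1}$$

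$$\sum_{i<k}a_im_i\le C\{\min(\tau_1,t_1^2/h)+h^{-1}\log(\tau_1^2/\tau_k^2)\}.\tag{3.2}$$

*Proof.* Direct calculation gives

$$u^2+\kappa^2-w_k^2=(r_k+\kappa/\omega_k)^2.\tag{3.3}$$

Hence $w_k^2\le u^2+\kappa^2$ and $u^2-w_k^2\ge r_k^2/2-2\kappa^2$. It follows that $m_k\ge c\phi(w_k)/(1+u)\ge cp\,e^{r_k^2/4}$.

Since $|w_k-u/\omega_k|\le|\kappa|$, we have $1-m_k\ge c$ and $a_k\asymp\gamma\tau_k^2(\omega_k+u)/\omega_k^2$. Together with $h\asymp\gamma(1+u)$, this gives the bound on $a_k$, on treating $u\le1$ and $u>1$ separately. It also gives

$$a_im_i=\frac{\tau_i^2\delta_i}{a_i(1-m_i)}\le\frac{C\delta_i(1+t_i^2)}{\gamma(\omega_i+u)}\le C\delta_i\{h^{-1}+\min(\tau_i,t_i^2/h)\}.$$

Now sum, using $\delta_i\le\log(\tau_i^2/\tau_{i+1}^2)$, $\delta_i\tau_i\le2(\tau_i-\tau_{i+1})$ and $\delta_it_i^2=t_i^2-t_{i+1}^2$. ∎

Once $s_k\le1$, the coefficients have expansions that are uniform in $p$ and $\gamma$.

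**Proposition 3.2.** If $s_k\le1$, then

$$ha_k=s_k^2e^{O(s_k)},\quad \delta_k=pq\,s_k^2e^{O(s_k)},\quad b_k=p+pq\{\kappa s_k/2+O(s_k^2)\}.\tag{3.4}$$

In all cases $\tau_n^{-2}\le C(\tau_1^{-2}+h^2+nI)$. If $nI\tau_1^2\to\infty$ and $np/\log(2+s_1)\to\infty$, then $nI\tau_n^2\to1$.

*Proof.* For $s_k\le1$ we have $t_k\le Cs_k/(1+u)$, so $w_k=u-\kappa t_k+O(s_kt_k)$. Between $u$ and $w_k$ we therefore have $R=R(u)e^{O(s_k)}$. This gives the expansion of $ha_k$, and also $\operatorname{logit}m_k-\operatorname{logit}p=\kappa s_k+O(s_k^2)$. Hence

$$m_k(1-m_k)=pq\,e^{O(s_k)},\qquad m_k=p+pq\{\kappa s_k+O(s_k^2)\}.$$

The expansion of $\delta_k$ follows from (2.3). That of $b_k$ follows because $(\tau_k-\tau_{k+1})/a_k=\frac12pq\,s_ke^{O(s_k)}$.

If $s_k>1$, then $t_k>1/R(u)$, while $J(w_k)\ge cJ(u)=cpqR(u)^2$ by (3.3). Thus $\delta_k\ge cp$. The first index $k_1$ with $s_{k_1}\le1$ therefore satisfies $k_1\le Cp^{-1}\log(2+s_1)$ and $s_{k_1}^{-2}\le s_1^{-2}+C$. For $k\ge k_1$, (3.4) gives

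$$s_{k+1}^{-2}-s_k^{-2}=pq\,e^{O(s_k)}.$$

Summation gives the bound on $\tau_n^{-2}$. It also gives $s_k^{-2}\ge cp(k-k_1)$, so that $\sum_{k_1\le k<n}s_k\le C(n/p)^{1/2}$. Under the two stated conditions this sum is $o(n)$, $k_1=o(n)$ and $s_{k_1}^{-2}=o(np)$. Hence $s_n^{-2}\sim npq$, which is the last assertion. ∎

We can now state the main result.

**Theorem 3.1.** Assume (C1) and (C2), and let $\tau_1$ and $\lambda$ be fixed. The following are equivalent.

(i) $z_n\to^p0$ for every fixed initial error $d$.

(ii) $z_n\to^p0$ when $d$ is drawn from $N(0,\tau_1^2)$.

(iii) The sample size satisfies

$$\frac{\log(1+nI)}{1+h}\to\infty.\tag{3.5}$$

If $\rho>1/2$, they are also equivalent to

(iv) For every fixed $d$,

$$(nI)^{1/2}z_n\to^dN\Big(\frac{\kappa}{2\rho-1},\frac1{2\rho-1}\Big).\tag{3.6}$$

For fixed $p$, $\gamma$ and $F$, condition (3.5) is automatic. Integrating (i) over the prior then gives Theorem 3.1 of Wang, Tian and Wu (2015). For $\rho=1$, (3.6) has the variance of the best Robbins-Monro procedure, and its mean is the shift that minimizes the asymmetric loss.

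For a given $d$, the transition can be located exactly when the tail is of normal type in the following sense.

**(C3)** $h\to\infty$, and $\log\{F(\theta+\zeta_n)/p\}\sim\rho h\zeta_n$ for every bounded sequence $\zeta_n\ne0$.

This holds for $F=\Phi$, $p\to0$ and fixed $\gamma$, with $\rho=1/\gamma$.

**Theorem 3.2.** Assume (C3) with $\rho>1/2$, and fix $\tau_1$, $\lambda$ and $d\ne0$. Put $D=|d|$ if $d<0$ and $D=(2\rho-1)d$ if $d>0$, and let $D^*=2\rho D/(2\rho-1)$. Suppose that $\log(np)/h\to\ell\in(0,\infty)$.

(a) If $\ell\le D$, then $z_n\to^p-(D-\ell)$.

(b) If $D<\ell<D^*$, then $h^{-1}\log|z_n|\to^p-\rho(\ell-D)$. In particular $z_n\to^p0$, but $(nI)^{1/2}z_n\to^p-\infty$.

(c) If $\ell>D^*$, then (3.6) holds.

For $\rho=1$ the critical values are $|d|$ and $2|d|$, whatever the sign of $d$. The proof shows why: when $d>0$, the first success causes a step of length $2d+o_p(1)$, which reflects the iteration to the other side of the target.

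Neither critical value involves $\lambda$. One might hope to do better by letting $\lambda$ vary with $p$, but the next result shows that (3.5) remains necessary in the normal model.

**Theorem 3.3.** Let $F=\Phi$, $\gamma=1$ and $p\to0$, with $\tau_1$ fixed. Let $\lambda=\lambda_n$ be any positive sequence. If $z_n\to^p0$ for every fixed $d$, then (3.5) holds.

The condition can be weakened by changing $\tau_1$ and $x_1$ instead.

**Theorem 3.4.** Assume (C1), and let $p\to0$ with $\lambda$ fixed. Take $\tau_1=s_1/h$ with $s_1>0$ fixed. Let the starting level $x_1\ge\theta$, which may depend on $n$, satisfy

$$hp\int_\theta^{x_1}\frac{dx}{F(x)}=O(1).\tag{3.7}$$

(a) If $np\to\infty$, then $hz_n\to^p0$. If also $\rho>1/2$, then (3.6) holds.

(b) If $np\not\to\infty$, there is a second sequence of curves satisfying these assumptions, with the same $p,\gamma,\rho$ and $x_1$, such that no sequential design with $n$ trials estimates the quantile with error $o_p(1/h)$ under both sequences.

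Under (C1), $hz_n\to^p0$ is equivalent to $F(x_n)/p\to^p1$. It means that the reported level has the intended risk up to a vanishing relative error. The four theorems are proved in the appendix.

## 4. Comparisons for five distributions

Wang, Tian and Wu (2015) considered the five curves in Table 4.1. We verify our conditions for them, taking $\gamma=F'(\theta)/\phi(u)$.

Let $H=(\operatorname{logit}F)'$, so that $h=H(\theta)$, and suppose that

$$|H'|\le C\min(H,H^2).\tag{4.1}$$

Then $1/H$ is Lipschitz, so $\operatorname{logit}F(\theta+v/h)-\operatorname{logit}p=v+O(v^2)$ as $v\to0$, uniformly in $p$. This gives (C1) with $\rho=1$. Also $\log H$ is Lipschitz, so $|\operatorname{logit}F(\theta\pm z)-\operatorname{logit}p|\le hze^{Cz}$ for $z>0$. This gives (C2).

All five curves satisfy (4.1). For the normal curve $H=R$, and for the logistic curve $H$ is constant. For the skewed logistic curve $H=2/(1+F^{1/2})$. For the extreme value curve $H\ge1$ and $|H'|\le H$. For the Cauchy curve $H\asymp(1+|x|)^{-1}$ and $H'/H=-2x/(1+x^2)-(1-2F)H$.

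**Table 4.1:** Condition (3.5) as $p\to0$.

| Distribution | $F(x)$ | $h\sim$ | (3.5) is equivalent to |
|---|---|---|---|
| Normal | $\Phi(x)$ | $(2\log p^{-1})^{1/2}$ | $\log(np)/(\log p^{-1})^{1/2}\to\infty$ |
| Logistic | $(1+e^{-1.8138x})^{-1}$ | $1.8138$ | $np\to\infty$ |
| Skewed logistic | $(1+e^{-x})^{-2}$ | $2$ | $np\to\infty$ |
| Extreme value | $\exp(-e^{-x})$ | $\log p^{-1}$ | $\log n/\log p^{-1}\to\infty$ |
| Cauchy | $\frac12+\pi^{-1}\arctan x$ | $\pi p$ | $np^3\to\infty$ |

Thus, with fixed $\tau_1$, no sample size polynomial in $1/p$ gives consistency for every $d$ in the lower tail of the extreme value curve.

Now let $x_1$ be any fixed level, such as the median. By l'Hôpital's rule, the left side of (3.7) has the same limit as $F'(\theta)^2/\{F(\theta)F''(\theta)\}$. This limit is $1/2$ for the Cauchy curve and $1$ for the others. By Theorem 3.4, the choice $\tau_1=1/h$ therefore gives $(nI)^{1/2}z_n\to^dN(\kappa,1)$ for all five curves as soon as $np\to\infty$, although $x_1-\theta\to\infty$.

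## 5. Conclusions and further remarks

Under (C1) and (C2), with $\tau_1$ and $\lambda$ fixed, condition (3.5) describes exactly which quantiles the skewed procedure reaches from every initial error. It can be much stronger than $np\to\infty$. Theorem 3.4 removes the gap by starting on the central side of the target and taking $\tau_1$ of order $1/h$, which keeps every step of order at most $1/h$.

These results are asymptotic. They do not conflict with the gains from skewing that Wang, Tian and Wu observed with 20 or 60 trials. We have not treated the boundary $\ell=D^*$ in Theorem 3.2 or the limit law for $\rho\le1/2$. Condition (C1) also presumes that the slope is known up to a constant factor, and it would be useful to estimate it adaptively as $p\to0$.

## Appendix

We use the supermartingale method of Robbins and Siegmund (1971) and linearization as in Sacks (1958) and Fabian (1968), with all bounds made uniform in $p$. We also need the following martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). If the entries of a martingale difference array are bounded by constants tending to zero, and their conditional variances sum in probability to a constant $\Sigma$, then the row sums tend in law to $N(0,\Sigma)$.

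Throughout, $n$ is large, each recursion is continued beyond step $n$, and $E_k$ denotes expectation given $y_1,\dots,y_{k-1}$. Except in the proof of Theorem 3.3, $\lambda$ is fixed. Put

$$U_k=hz_k,\quad T_k=-\log s_k^2,\quad \alpha_k=pqha_k,\quad \beta_k=\frac{b_k-p}{pq},\quad \varepsilon_k=ha_k\{F(x_k)-y_k\}.$$

Then

$$U_{k+1}=U_k-\alpha_k\{g(U_k)-\beta_k\}+\varepsilon_k.\tag{A.1}$$

For $s_k\le1$, (3.4) and $F(x_k)=p\{1+qg(U_k)\}$ give $\beta_k=\kappa s_k/2+O(s_k^2)$ and

$$|U_{k+1}-U_k|\le Cs_k^2,\qquad E_k(U_{k+1}-U_k)^2\le C\alpha_ks_k^2\{1+|g(U_k)|\}.\tag{A.2}$$

Both $\alpha_k$ and $T_{k+1}-T_k$ then equal $\delta_ke^{O(s_k)}$. Hence, if $s_j\le1$,

$$\sum_{i\ge j}\alpha_is_i\le Cs_j,\qquad \sum_{j\le i<k}\alpha_i=T_k-T_j+O(1),\qquad \alpha_js_j^2\le C(s_j^2-s_{j+1}^2).\tag{A.3}$$

Under (C1) there is $v_0\in(0,1]$ such that $\rho/2\le g(v)/v\le2\rho$ for $0<|v|\le v_0$ and all large $n$. By monotonicity, $g(v)$ has the sign of $v$, and $|g(v)|\ge\rho v_0/2$ for $|v|\ge v_0$.

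**Lemma A1.** Assume (C1) and let $V(v)=\cosh v-1$. There is $s_*\in(0,1]$ such that, if $s_j\le s_*$, then $V(U_k)+Cs_k^2$, $k\ge j$, is a supermartingale and

$$E_jV(U_k)\le Ce^{-c(T_k-T_j)}\{V(U_j)+s_j^2\}.\tag{A.4}$$

*Proof.* Write $U=U_k$. By Taylor's formula and (A.2),

$$E_kV(U_{k+1})-V(U)\le\alpha_k\big[-|g(U)\sinh U|+Cs_k|\sinh U|+Cs_k^2\{1+|g(U)|\}\cosh U\big].$$

If $|U|\ge v_0$, then $|g(U)\sinh U|\ge c\{1+|g(U)|\}\cosh U$, and this term absorbs the other two when $s_*$ is small. If $|U|<v_0$, the bracket is at most $-cU^2+Cs_k|U|+Cs_k^2$. In both cases

$$E_kV(U_{k+1})\le(1-c\alpha_k)V(U_k)+C\alpha_ks_k^2,$$

where we may take $c\le1/2$ and $c\alpha_k\le1$. The supermartingale property follows from (A.3). Iterating gives (A.4), because $\sum_{i\ge j}\alpha_is_i^2e^{c(T_i-T_j)}\le s_j\sum_{i\ge j}\alpha_is_i\le Cs_j^2$. ∎

Decrease $s_*$ so that $s_k\le s_*$ also implies $|\beta_k|\le\rho v_0/4$. Let $k_0$ be the first index with $s_{k_0}\le s_*$. If $k_0>1$, then $s_{k_0}\asymp1$.

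**Lemma A2.** Assume (C1). Let $j\ge k_0$ be a stopping time, and put $L=T_n-T_j$ and $K=1+|U_j|+\log(1+|U_j|/s_j)$. If $L/K\to^p\infty$, then $U_n/s_j\to^p0$. If also $\rho>1/2$, then $z_n/\tau_n$ has the limit law in (3.6).

*Proof.* It suffices to treat deterministic sequences $(j,U_j)$ with $L/K\to\infty$. Indeed, the conclusions then hold uniformly over starting states with $L/K\ge M_n$, for any $M_n\to\infty$, and the Markov property applies.

Since $V(U_j)+s_j^2\le s_j^2e^{2K}$, (A.4) gives

$$EU_k^2\le2EV(U_k)\le Cs_j^2e^{2K-c(T_k-T_j)}.$$

Taking $k=n$ proves the first assertion.

Let $i$ be the first index with $T_i-T_j\ge(KL)^{1/2}$. Then $T_i-T_j=o(L)$, $s_i\to0$ and $EV(U_i)=o(s_j^2)$. Hence $W_k=U_k/s_k=z_k/\tau_k$ satisfies $EW_i^2\le e^{o(L)}$. By the maximal inequality for the supermartingale in Lemma A1, there is $\epsilon_n\to0$ such that $\nu=\min\{k\ge i:|U_k|>\epsilon_n\}$ satisfies $P(\nu\le n)\to0$.

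Put $\mu=\rho-1/2$ and $\eta_k=\varepsilon_k/s_{k+1}$. For $i\le k<\nu$ we have $g(U_k)=\{\rho+o(1)\}U_k$ and $s_k/s_{k+1}=1+\{1/2+o(1)\}\alpha_k$. Thus (A.1) becomes

$$W_{k+1}=(1-\mu\alpha_k)W_k+\kappa\alpha_k/2+\eta_k+o(1)\,\alpha_k(1+|W_k|).\tag{A.5}$$

Here $|\eta_k|\le Cs_i$, $E_k\eta_k=0$ and $E_k\eta_k^2=\{1+o(1)\}\alpha_k$. The $o(1)$ terms are predictable and bounded by a deterministic null sequence.

Squaring (A.5) gives $E_kW_{k+1}^2\le(1-\mu\alpha_k)W_k^2+C\alpha_k$ on $\{k<\nu\}$. Therefore

$$E\{W_k^21(k<\nu)\}\le C+Ce^{o(L)-\mu(T_k-T_i)}.$$

This is bounded for $k\ge l$, where $l$ is the first index with $T_l-T_j\ge L/2$.

Let $\pi_k=\prod_{k<k'<n}(1-\mu\alpha_{k'})$, and let the following sums run over $l\le k<n$. Then $\pi_{l-1}\to0$ by (A.3), and telescoping gives $\sum\pi_k\alpha_k\to1/\mu$ and $\sum\pi_k^2\alpha_k\to1/(2\mu)$. Solving (A.5) from index $l$ and using the moment bound, we obtain

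$$W_n=\frac{\kappa}{2\mu}+\sum\pi_k\eta_k1(k<\nu)+o_p(1).$$

The sum tends in law to $N\{0,1/(2\mu)\}$ by the martingale central limit theorem. ∎

We also need a pathwise bound for the steps before $k_0$. For $B\ge0$, let $S_B=\sum_{k<k_0}a_ky_k1(z_k\le0\text{ or }a_k>B)$. Sum the increments in (2.4) from the last $k<k_0$ with $z_k>0$ and $a_k\le B$, or from $k=1$ if there is none. This gives

$$z_{k_0}\ge\min(z_1,-B)-|\kappa|\tau_1-S_B.\tag{A.6}$$

**Proof of Theorem 3.1.** *Sufficiency.* Assume (3.5) and fix $d$. We first show that $z_{k_0}=O_p(1)$. This is trivial when $k_0=1$. Otherwise $h\ge c$ and $\tau_{k_0}\asymp1/h$, so (3.2) gives $\sum_{k<k_0}a_km_k\le C$. By (2.4), there is a constant $B_0>0$ with $z_k\le B_0$ for $k\le k_0$.

By (C2), $F(\theta+B_0)\le pe^{Ch}$. By (3.1), we can therefore choose a constant $B$ such that $a_k>B$ implies $m_k\ge F(\theta+B_0)$. Also, $z_k\le0$ implies $F(x_k)\le p\le Cm_k$. Hence $ES_B\le C\sum_{k<k_0}a_km_k\le C$, and (A.6) gives $z_{k_0}=O_p(1)$.

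Condition (3.5) implies both conditions of Proposition 3.2, so $nI\tau_n^2\to1$. Apply Lemma A2 with $j=k_0$. Since $s_{k_0}\asymp\min(1,h)$, we have

$$K=O_p(1+h),\qquad L=\log(nI)-2\log\max(1,h)+O(1).$$

Thus $L/K\to^p\infty$. As $s_{k_0}\le h\tau_1$, the lemma gives (i), and it gives (iv) when $\rho>1/2$. Bounded convergence gives (ii).

*Necessity.* If (3.5) fails, pass to a subsequence on which $\log(1+nI)\le C(1+h)$ and either $h\ge c$ or $h\to0$. We show that along it

$$\lim_{d\to-\infty}\liminf_nP(z_n\le-1)=1,\tag{A.7}$$

which contradicts each of (i), (ii) and (iv). The constants below do not depend on $d$.

If $h\ge c$, Proposition 3.2 gives $\log(\tau_1^2/\tau_n^2)\le Ch$. Then (3.2) and (2.4) give $z_n\le d+C$ on every path, and (A.7) follows.

If $h\to0$, then $s_1\to0$ and $nI\le C$. Hence $\max_k\alpha_k\to0$ and $\sum_{k<n}\alpha_k\le CnI\tau_1^2\le C$. By (C1) and $g\ge-2$, there is $C_0$ with $g(v)\ge C_0v$ for $v\le0$. Let $\nu$ be the first index with $z_\nu>0$. For $k<\nu$, (A.1) gives

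$$z_{k+1}\le(1-C_0\alpha_k)z_k+C\alpha_k+\varepsilon_k/h,\qquad E_k(\varepsilon_k/h)^2\le a_k^2p\le C\alpha_k.$$

The products $\Pi_k=\prod_{i<k}(1-C_0\alpha_i)$ lie in $[c,1]$ for $k\le n$. Thus $z_k/\Pi_k\le d+C+N_k$ for $k\le\min(\nu,n)$, where $N_k=\sum_{i<\min(k,\nu)}\varepsilon_i/(h\Pi_{i+1})$ is a martingale with $EN_n^2\le C$. If $d+C+\max_{k\le n}N_k\le-1/c$, it follows that $\nu>n$ and $z_n\le-1$. Doob's inequality now gives (A.7). ∎

**Proof of Theorem 3.2.** Since $F\le1$, applying (C3) with an arbitrarily large constant $\zeta_n$ shows that $h=o(\log p^{-1})=o(u^2)$. In particular $p\to0$. Condition (C3) also implies (C1) and

$$\sup_{v<0}\Big|\frac{g(v)}{e^{\rho v}-1}-1\Big|\to0.\tag{A.8}$$

Indeed, $qg(v)=e^{\rho v\{1+o(1)\}}-1$ uniformly for $|v|\le h$. For $v<-h$, both numerator and denominator in (A.8) tend uniformly to $-1$, by monotonicity.

*Step 1: $z_{k_0}\to^p-D$.* We have $t_1\asymp h/u$, so $t_1^2/h\to0$. Hence $\sum_{k<k_0}a_km_k\to0$ by (3.2). It follows that, uniformly for $k\le k_0$,

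$$z_k=d+\kappa\tau_k-\sum_{i<k}a_iy_i+o(1),\qquad E\sum_{i<k_0}a_iy_i1(z_i\le0)\to0.\tag{A.9}$$

Let $\chi_k=r_k^2/h$. This decreases in $k$, with $\chi_1\to\infty$ and $\chi_{k_0}\to0$. Since $t_1=o(u)$, we have $w_k\sim u/\omega_k\to\infty$ uniformly in $k$. Consequently $a_k\sim\chi_k$, $\delta_k\to0$ and $\chi_{k+1}\sim\chi_k$, all uniformly. On any range $\chi_k\le B$ we have $t_k\to0$, and hence, using (3.3),

$$\tau_k\to0,\qquad h\tau_k^2\sim\chi_k,\qquad \log(m_k/p)=h\{\chi_k/2+o(1)\}.\tag{A.10}$$

Fix $\epsilon>0$ and let $d_+=\max(d,0)$. At steps with $\chi_k\ge2\rho d_++\epsilon$ we have $F(x_k)\le m_k$. For $\chi_k>B$, with $B$ a large constant, this follows from (3.1), (C3) and $z_k\le C$. For $\chi_k\le B$, it follows from (A.10), (C3) and $z_k\le d_++o(1)$. The expected number of successes at these steps is thus at most $(2/\epsilon)\sum_{k<k_0}a_km_k$, which tends to zero.

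Suppose $d<0$. With probability tending to one there is no success while $\chi_k\ge\epsilon$. After that, $z_k\le d+o(1)<0$ up to $k_0$. So (A.9) gives $z_{k_0}\to^pd$.

Suppose $d>0$, and take $\epsilon<\rho d$. Consider the steps with $2\rho d-2\epsilon\le\chi_k\le2\rho d-\epsilon$. Over these steps,

$$\sum m_k\ge\sum(\tau_k^2-\tau_{k+1}^2)/a_k^2\ge c/h.$$

If no success has yet occurred, then $z_k=d+o(1)$ there, so $F(x_k)\ge m_ke^{h\epsilon/3}$. The probability of no success up to the end of these steps is at most $\exp(-ce^{h\epsilon/3}/h)\to0$.

As $\epsilon$ is arbitrary, the first success occurs at a step with $a_k=2\rho d+o_p(1)$. After it, $z_k\le-D+o_p(1)<0$ up to $k_0$. Again (A.9) gives $z_{k_0}\to^p-D$.

*Step 2: the return to the target.* For $v<0$ let $\Lambda(v)=\log(e^{-\rho v}-1)$. Then

$$\Lambda'(v)=\frac{\rho}{e^{\rho v}-1},\qquad |\Lambda'(v)|\le\rho+\frac1{|v|},\qquad |\Lambda''(v)|\le\frac1{v^2}.$$

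Let $\sigma=\min\{k\ge k_0:U_k>-h^{1/2}s_k\}$. By Step 1, $P(\sigma>k_0)\to1$. For $k_0\le k<\sigma$, (A.2) gives $|U_{k+1}-U_k|\le|U_k|/2$. By Taylor's formula, (A.2) and (A.8), the increment $\Delta_k=\Lambda(U_{k+1})-\Lambda(U_k)$ then satisfies

$$E_k\Delta_k=-\alpha_k\{\rho+o(1)+O(s_k)\},\qquad E_k\Delta_k^2\le C\alpha_k.$$

We have $T_{k_0}=O(1)$, and $T_n=h\ell+o(h)$ by Proposition 3.2. Step 1 gives $\Lambda(U_{k_0})=\rho hD+o_p(h)$. Hence (A.3) and Doob's inequality give

$$\Lambda(U_k)=\rho(hD-T_k)+o_p(h)\quad\text{uniformly for }k_0\le k\le\min(\sigma,n).\tag{A.11}$$

On $\{k_0<\sigma\le n\}$ we have $|U_\sigma|\asymp h^{1/2}s_\sigma$, so $\Lambda(U_\sigma)=-T_\sigma/2+o(h)$. Then (A.11) forces $T_\sigma=hD^*+o_p(h)$. On $\{\sigma>n\}$ we have $\Lambda(U_n)\ge\log(\rho|U_n|)\ge-T_n/2$, and (A.11) forces $T_n\le hD^*+o_p(h)$.

If $\ell<D^*$, it follows that $P(\sigma>n)\to1$. Hence $z_n/\tau_n\to^p-\infty$ and $\Lambda(U_n)/h\to^p\rho(D-\ell)$. Since $\rho h|z_n|=\log\{1+e^{\Lambda(U_n)}\}$, this proves (a) and (b).

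If $\ell>D^*$, then $P(\sigma\le n)\to1$. Lemma A2 applies with $j=\min(\sigma,n)$, for which $K=O_p(h^{1/2})$ and $L=h(\ell-D^*)+o_p(h)$. This proves (c). ∎

**Proof of Theorem 3.3.** Here $t_k=\tau_k$, $h\sim u$ and $\omega_k\le C$. No constant in this proof depends on $\kappa$. If (3.5) fails, then $np\le e^{Cu}$ along a subsequence. We first claim that

$$\log(t_1/t_n)\le Cu,\qquad\text{and}\qquad t_k\ge c\ \text{ for all }k\le n\text{ with }w_k<0.\tag{A.12}$$

Choose $C_0$ so that $|\kappa|\ge C_0u$ and $t_k\ge t_1/2$ imply $|w_k|\ge2u$. If $|\kappa|\ge C_0u$, then $\delta_k\le J(2u)$ as long as $t_k\ge t_1/2$. Since $nJ(2u)\to0$, we get $t_n\ge t_1/2$, and (A.12) holds.

If $|\kappa|<C_0u$, then $w_k<0$ forces $t_k>1/C_0$. Once $t_k\le u^{-2}$, we have $w_k=u+O(1/u)$, and so $t_{k+1}^{-2}-t_k^{-2}\le CJ(w_k)\le Cu^2p$. Thus $t_n^{-2}\le C(u^4+u^2np)$, and (A.12) holds again.

Next,

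$$a_k\min(m_k,1-m_k)\le\frac{2\delta_k\omega_k}{R(w_k)}\le\frac{C\delta_k}{1+|w_k|}.$$

The values $t_k$ with $|u-\kappa t_k|\le u/2$ lie within a factor of 3 of one another, so their $\delta_k$ have a bounded sum. At all other steps $|w_k|\ge cu$. By (A.12), there is therefore a constant $C_1$ with

$$\sum_{k<n}a_k\min(m_k,1-m_k)\le C_1.$$

Fix $d\le-C_1$ and put $e_k=z_k-\kappa\tau_k$. Then $e_1=d$, $e_{k+1}=e_k+a_k(m_k-y_k)$ and $F(x_k)=\Phi(e_k-\omega_kw_k)$. The steps $k<n$ with $w_k<0$ form an initial segment, possibly empty. Let $A$ be the event that all of them are successes.

At such a step, if all earlier responses were successes, then $e_k\ge d-C_1$. A failure then has probability at most $\Phi(C_1-d-\omega_k|w_k|)$. This is at most $\Phi(C_1-d)<1$. Because $t_k\ge c$ keeps $\omega_k$ away from 1, it is also at most $C_d\delta_k$, where $C_d$ depends on $d$. These $\delta_k$ have a bounded sum, so $P(A)\ge c_d>0$.

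On $A$ we have $e_k\le d+C_1\le0$ for all $k\le n$. Hence $F(x_k)\le m_k\le1/2$ at the remaining steps, and their sum $\sum a_ky_k$ has conditional mean at most $C_1$. By Markov's inequality, $P(|e_n-d|\le3C_1)\ge c_d/2$.

If $z_n\to^p0$, it follows that $|d+\kappa\tau_n|\le3C_1+1$ for all large $n$ in the subsequence. But $\kappa\tau_n$ does not depend on $d$, so this cannot hold for two values of $d$ more than $6C_1+2$ apart. ∎

**Proof of Theorem 3.4.** (a) Since $s_1$ is fixed and $r_k\le Cs_k$, Proposition 3.1 gives $ha_k\le C$ and $h\sum_{k<k_0}a_km_k\le C$. Hence $U_{k_0}\le U_1+C$. Take $B=\max_ka_k$ in (A.6). Then $hES_B\le C$, so the negative part of $U_{k_0}$ is $O_p(1)$.

Let $\Psi(v)=\int_0^v\{1+qg(v')\}^{-1}dv'$ for $v\ge0$, and $\Psi(v)=v$ for $v<0$. This function is increasing and concave, with slope at most one. Condition (3.7) says that $\Psi(U_1)\le C$, so $\Psi(U_{k_0})\le C$.

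Let $\sigma=\min\{k\ge k_0:U_k\le v_0\}$. For $k_0\le k<\sigma$ we have $g(U_k)\ge\rho v_0/2\ge2|\beta_k|$. Concavity gives

$$E_k\Psi(U_{k+1})\le\Psi(U_k)-\alpha_k\frac{g(U_k)-\beta_k}{1+qg(U_k)}\le\Psi(U_k)-c\alpha_k.$$

On $\{\sigma>k_0\}$, (A.2) gives $U_k\ge-C$ for $k_0\le k\le\sigma$. Optional stopping therefore yields $E\sum_{k_0\le k<\sigma}\alpha_k\le C$. By (A.3), $T_\sigma=O_p(1)$. Also $U_\sigma=O_p(1)$.

Since $np\to\infty$, Proposition 3.2 gives $nI\tau_n^2\to1$ and $T_n\to\infty$. Lemma A2 with $j=\sigma$ proves (a).

(b) Define

$$\tilde F(x)=\max\big[F(x),\,F\{\min(x,\theta)+v_0/h\}\big].$$

Its quantile is $\theta-v_0/h$, and its rescaled curve agrees with $g$ for $v\le v_0$. So (C1) holds for $\tilde F$ with the same $\rho$. The left side of (3.7) increases by at most $v_0$. Moreover,

$$0\le\tilde F-F\le F(\theta+v_0/h)\le(1+2\rho)p.$$

Run any design under both curves, using the same internal randomization and the same uniform variables to generate the responses. All $n$ responses agree with probability at least $\{1-(1+2\rho)p\}^n$. This is bounded away from zero along a subsequence on which $np$ is bounded. When the responses agree, so do the estimates, and one of them has error at least $v_0/(2h)$. ∎
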